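# Factor Two Is the Approximation Threshold for Maximum Delay in Multi-Path Communication with Common-Exponent Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the routing of a fixed-rate stream from one sender to one receiver over multiple paths of an arbitrary directed network, when no traffic may be discarded. Link delays have the form $b_e+a_ex^k$, with an integer exponent $k\ge 1$ shared by all links. Since 2004, the best known polynomial-time guarantee on the maximum delay has been the price of anarchy $\alpha_k$, which is $4/3$ for $k=1$ and grows as $k/\ln k$. We give an algorithm with ratio $2-1/\alpha_k+\epsilon$ for any $\epsilon>0$. This is $5/4+\epsilon$ for affine delays, and can be kept below $2$ for every $k$. We also prove that every ratio below $2$ is NP-hard to achieve once $k$ is a sufficiently large constant. Hence $2$ is the exact threshold for a guarantee that holds for all exponents. The algorithm controls cost as well. If link costs are polynomials of degree at most $q<k$ with non-negative coefficients, it meets any feasible delay bound within the same ratio, at no more than $(k+1)/(k-q)+\epsilon$ times the optimal cost. Finally, we show that unless P = NP, (i) no fixed $k$ admits an approximation scheme, and (ii) no constant ratio is possible if exponents may differ by unbounded factors, or if the cost must be exactly optimal.**

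## I. Introduction

A sender has to deliver traffic at rate $R$ to a receiver and may split it over many paths. Each link becomes slower and more expensive as its load grows. The traffic is useful only if all of it arrives within a deadline $D$, so the relevant delay is that of the slowest path in use. Liu *et al.* [1] formulated the problem of meeting both requirements at minimum cost, motivated by real-time applications on edge computing platforms.

Their guarantees are of two kinds. Solutions that carry the whole rate miss the deadline by an instance-dependent factor, which can be unbounded. The solution with a constant factor discards part of the traffic. This raises a basic question: *is a constant factor possible without discarding traffic, and if so, what is the best constant?*

We answer it for delays of the form $b_e+a_ex^k$. Here $b_e$ is a propagation delay, $a_ex^k$ is a congestion delay, and the exponent is common to all links. The case $k=1$ is the affine model of the selfish routing literature, and $k=4$ is the standard model of road traffic [5]. As $k$ grows, the model approaches links with fixed delays and hard capacities. It does not include M/M/1 delays.

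**Existing results.** Tab. I lists the closest results. Correa *et al.* [2] show that minimizing the maximum delay is NP-hard even for affine delays. They also show that a Nash flow approximates it within the price of anarchy, which for our delays is [6]

$$\alpha_k=\left(1-k(k+1)^{-(k+1)/k}\right)^{-1}=\Theta(k/\ln k).$$

To our knowledge, this ratio has not been improved for any $k$. APX-hardness is known for general delay functions (see [2], [4]), but we know of no such result for affine ones. For the related task of choosing the best subnetwork for selfish users, the ratio $\alpha_1=4/3$ cannot be improved unless P = NP [7].

The algorithms of [1], [3], [4] optimize with respect to the average delay and then remove the slowest $\epsilon$ fraction of the traffic. Those of [1], [3] handle all convex delays, but lose throughput. For constant link delays with capacities there is an approximation scheme [8]. Ben-Ameur *et al.* [9] give hardness results, convex relaxations and an approximation algorithm for concurrent throughput under M/M/1 delay constraints.

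TABLE I. GUARANTEES FOR DELAYS $b_e+a_ex^k$ AND A FEASIBLE DEADLINE $D$.

| Solution | Throughput | Maximum delay | Cost ratio |
|---|---|---|---|
| Delay-system-optimal flow [1], [2] | $R$ | $(k+1)D$ | instance-dependent |
| Delay-Nash flow [1], [2] | $R$ | $\alpha_kD$ | instance-dependent |
| Algorithm 1 of [1] | $(1-\epsilon)R$ | $D/\epsilon$ | $1$ |
| This paper (Cor. 1) | $R$ | $(2-1/\alpha_k+\epsilon)D$ | $\frac{k+1}{k-q}+\epsilon$ (*) |

(*) For costs that are polynomials of degree at most $q<k$ with non-negative coefficients.

**Contributions.** Let

$$\rho_k\triangleq 2-1/\alpha_k=1+k(k+1)^{-(k+1)/k}.$$

▷ We approximate the maximum delay within $\rho_k+\epsilon$ at full throughput, on every network with common exponent $k$ (Cor. 1). This beats the price of anarchy for every $k$ (Tab. II). The algorithm also handles polynomial costs and mixed exponents, with ratios that depend on the degrees but not on the network or the coefficients (Thm. 2).

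▷ We prove that the constant $2$ is optimal. For every $\delta>0$ and every sufficiently large fixed $k$, the ratio $2-\delta$ is NP-hard (Thm. 3). For every fixed $k$, including $k=1$, some ratio above $1$ is NP-hard (Thm. 1).

▷ We determine when a constant ratio is possible for polynomial delays. If the congestion terms have degrees between $k$ and $K$, the best polynomial-time ratio stays bounded exactly when $K/k$ does, unless P = NP. Some slack in the cost is also necessary, even for affine delays and costs (Thms. 2 and 4).

TABLE II. PREVIOUS AND NEW RATIOS FOR THE MAXIMUM DELAY.

| $k$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_k$ [2] | 1.333 | 1.626 | 2.151 | 3.512 | $\infty$ |
| $\rho_k$ | 1.250 | 1.385 | 1.535 | 1.715 | 2 (optimal) |

## II. Problem Definition

The network is a directed graph $G=(V,E)$ with sender $s$ and receiver $t$. A flow $f$ assigns a rate $x^p\ge0$ to every $s$–$t$ path $p$. Its throughput is $|f|=\sum_px^p$, and the load of link $e$ is $x_e=\sum_{p\ni e}x^p$. Link $e$ has delay $d_e(x_e)$ and unit cost $c_e(x_e)$. The path delay, maximum delay and total cost are

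$$d^p(f)=\sum_{e\in p}d_e(x_e),\qquad \mathcal M(f)=\max_{p:x^p>0}d^p(f),\qquad \mathcal C(f)=\sum_{e\in E}x_e\,c_e(x_e).$$

Given $R>0$ and $D>0$, the problem of [1] is

$$(\mathsf{DTC}):\quad \min\ \mathcal C(f)\quad\text{s.t.}\quad \mathcal M(f)\le D,\ \ |f|=R.$$

We write $f_{\mathsf{OPT}}$ for an optimal solution. The problem of [2] has no costs:

$$(\mathsf{MMD}):\quad \mathcal M^*=\min\{\mathcal M(f):|f|=R\}.$$

**Delay functions.** Let $K\ge k\ge1$ be integers. An instance has *type $(k,K)$* if

$$d_e(x)=b_e+h_e(x),\qquad h_e(x)=\sum_{i=k}^{K}a_{e,i}\,x^i,\qquad b_e,\,a_{e,i}\ge0 .$$

It has *common exponent $k$* if $K=k$. Constant and zero delays are allowed. We call $b(p)=\sum_{e\in p}b_e$ the propagation delay of $p$, and $h^p(f)=\sum_{e\in p}h_e(x_e)$ its congestion delay.

**Cost functions.** Each $c_e$ is a non-zero polynomial of degree at most $q$ with non-negative coefficients. The power consumption model of [1] has $q=1$.

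All data are rational, and polynomials are given by their lists of coefficients. Our first result rules out an approximation scheme for each exponent.

*Theorem 1:* For every $k\ge1$ there is a $\zeta_k>0$ such that approximating $\mathsf{MMD}$ within $1+\zeta_k$ is NP-hard on instances with common exponent $k$.

*Proof:* See the Appendix. ■

## III. Limits of Existing Solutions

The earlier guarantees in Tab. I do not become constant when the exponent is common.

**System-optimal flow.** Take two parallel links with delays $x^k$ and $k$, and let $R=1$. Then $\mathcal M^*=1$. The flow that minimizes total delay also uses the second link, so its maximum delay is $k$.

**Nash flow.** The generalized Braess networks of [7] use constant delays and multiples of $x^k$. On them, the Nash flow has delay $\Omega(k/\ln k)\cdot\mathcal M^*$.

**Deleting and restoring traffic.** One can scale the output of [1, Algorithm 1] back up to rate $R$. The resulting guarantee is $D/(\epsilon(1-\epsilon)^k)$, which exceeds $(k+1)D$ for every $\epsilon$.

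All three solutions let propagation delay and congestion delay offset each other at a fixed rate. The next section treats the two separately.

## IV. An Approximation Algorithm

We first explain the factor $2$ for a common exponent. Allow only the paths with $b(p)\le D$, and minimize the total *congestion* delay $\sum_ea_ex_e^{k+1}$. The marginal cost of a path is $k+1$ times its congestion delay. At the optimum, all used paths therefore have the same congestion delay. It equals the average, which is at most $D$, so the maximum delay is at most $2D$.

Restricting paths by their free-flow length is the idea of the constrained system optimum of Jahn *et al.* [10]. The fact that optimal flows equalize monomial delays is classical [11].

To go below $2$, we let traffic count more heavily when its path leaves little time for congestion. The weights are chosen so that the objective remains a valid relaxation.

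**Routes.** Fix $\epsilon\in(0,1)$. We discretize propagation delays in the usual way (cf. [8]):

$$N=\lceil |V|/\epsilon\rceil,\qquad \tau=D/N,\qquad \hat b_e=\tau\left(\lfloor b_e/\tau\rfloor+1\right),\qquad \hat D=D+|V|\tau\le(1+\epsilon)D.$$

A *route* is an $s$–$t$ walk $p$ with $\hat b(p)<\hat D$. Sums over the links of a route count multiplicities. Let $\mathcal F$ be the set of flows of throughput $R$ on routes.

**Weighted loads.** For an instance of type $(k,K)$, define

$$\sigma_p=1-\frac{\hat b(p)}{\hat D},\qquad u_p=\sigma_p^{1/(K+1)},\qquad z_e=\sum_{p\ni e}\frac{x^p}{u_p},\qquad \Psi(f)=\sum_{e\in E}z_e\,h_e(z_e).$$

We have $0<u_p\le1$, so $z_e\ge x_e$. The function $\Psi$ is convex on $\mathcal F$.

*Lemma 1:* Every feasible solution $f$ of $\mathsf{DTC}$ lies in $\mathcal F$ and satisfies $\Psi(f)\le\frac{N}{N+1}R\hat D$.

*Proof:* A used path $p$ has at most $|V|-1$ links and satisfies $b(p)+h^p(f)\le D$. Hence

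$$\hat D\sigma_p=\hat D-\hat b(p)\ge h^p(f)+\tau .$$

So $p$ is a route. Since $h^p(f)\le N\tau$, we also get $h^p(f)/\sigma_p\le\frac N{N+1}\hat D$.

Consider a link with $x_e>0$. The ratio $z_e/x_e$ is the average of $1/u_p$ with weights $x^p/x_e$. The degree bound on $h_e$, followed by Jensen's inequality, gives

$$z_eh_e(z_e)\le\Big(\frac{z_e}{x_e}\Big)^{K+1}x_eh_e(x_e)\le h_e(x_e)\sum_{p\ni e}\frac{x^p}{\sigma_p}.$$

Summing over the links yields $\Psi(f)\le\sum_px^ph^p(f)/\sigma_p\le\frac N{N+1}R\hat D$. ■

The derivative of $\Psi$ with respect to $x^p$ is

$$g_p(f)=\frac1{u_p}\sum_{e\in p}\big(h_e(z_e)+z_eh_e'(z_e)\big).$$

Each summand lies between $(k+1)h_e(z_e)$ and $(K+1)h_e(z_e)$. Also, $b(p)\le\hat b(p)=\hat D(1-u_p^{K+1})$. Every $f\in\mathcal F$ therefore satisfies

$$d^p(f)\le\hat D\,(1-u_p^{K+1})+\frac{u_p\,g_p(f)}{k+1},\tag{1}$$

$$\sum_px^pg_p(f)\le(K+1)\Psi(f).\tag{2}$$

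At an exact minimizer of $\Psi$, all used routes have the same $g_p$. By (2) and Lem. 1, this value is at most $(K+1)\hat D$, and (1) then bounds every path delay. Algorithm 1 adapts this argument to a cost budget and to inexact minimizers. It takes a cost factor $\theta>1$, and sets

$$\Lambda=\max\Big\{K+1,\ \frac{(q+1)\theta}{\theta-1}\Big\},\qquad \rho=\max_{0\le u\le1}\Big(1-u^{K+1}+\frac{\Lambda u}{k+1}\Big),\qquad\zeta=\frac{\epsilon^4}{1024\,\Lambda^2}.\tag{3}$$

**Algorithm 1** Slack-Weighted Routing

1. Find $f_0\in\mathcal F$ with $\Psi(f_0)\le R\hat D$ and cost at most $1+\epsilon$ times $\min\{\mathcal C(f):f\in\mathcal F,\ \Psi(f)\le\frac N{N+1}R\hat D\}$. If this fails, report that the instance is infeasible.
2. Minimize $\Psi$ over $\{f\in\mathcal F:\mathcal C(f)\le\theta\,\mathcal C(f_0)\}$ within additive error $\zeta R\hat D$, obtaining $f_1$ with $\Psi(f_1)\le R\hat D$.
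3. Delete the traffic on all routes with $d^p(f_1)>(1+\epsilon)\rho\hat D$.
4. Scale the remaining flow up to throughput $R$, remove the cycles from its routes, and return it.

**Running time.** The weight $u_p$ depends only on the integer $j=\hat b(p)/\tau<N+|V|$. Form the acyclic graph with nodes $(v,i)$ for $0\le i<N+|V|$, in which a link $e=(v,v')$ leads from $(v,i)$ to $(v',i+\hat b_e/\tau)$. A member of $\mathcal F$ is described by one flow from $(s,0)$ to $(t,j)$ for each $j$, and both $x_e$ and $z_e$ are linear in these variables.

Steps 1 and 2 are thus convex programs of polynomial size. The ellipsoid method solves them with exponentially small error in polynomial time [12]. In Step 1, the margin $1/(N+1)$ absorbs the error in the constraint. The cost is at least inverse exponential, because some link carries rate $R/|E|$ or more, so the additive error is also a small relative one. In Step 2, mixing in a tiny share of $f_0$ restores the budget. Flow decomposition then gives polynomially many routes.

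*Lemma 2:* Step 3 deletes at most an $\epsilon/(2\Lambda)$ fraction of the traffic.

*Proof:* See the Appendix. ■

*Theorem 2:* Consider a feasible $\mathsf{DTC}$ instance of type $(k,K)$ with costs of degree at most $q$, and rational $\theta>1$ and $\epsilon\in(0,1)$. In time polynomial in the input size and $1/\epsilon$, Algorithm 1 returns a flow $f$ with

$$|f|=R,\qquad\mathcal M(f)\le(1+\epsilon)^3\rho\,D,\qquad\mathcal C(f)\le(1+\epsilon)^2\theta\,\mathcal C(f_{\mathsf{OPT}}).$$

Here $\rho\le1+\Lambda/(k+1)$ is given by (3).

*Proof:* By Lem. 1, Step 1 succeeds and $\mathcal C(f_0)\le(1+\epsilon)\mathcal C(f_{\mathsf{OPT}})$. Deleting traffic increases no delay and no cost. After Step 3, the maximum delay is therefore at most $(1+\epsilon)^2\rho D$, and the cost is at most $(1+\epsilon)\theta\,\mathcal C(f_{\mathsf{OPT}})$.

Let $m$ be the deleted fraction. Step 4 multiplies the loads by $1/(1-m)$. The functions $d_e(x)$ and $xc_e(x)$ have non-negative coefficients and degree at most $\Lambda$. By Lem. 2, they grow by a factor of at most

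$$(1-m)^{-\Lambda}\le(1-\epsilon/2)^{-1}\le1+\epsilon.$$

Removing cycles only lowers loads and path delays. ■

*Corollary 1:* On instances with common exponent $k$, the following hold for every $\epsilon>0$.

(i) $\mathsf{MMD}$ has a polynomial-time $(\rho_k+\epsilon)$-approximation.

(ii) For feasible $\mathsf{DTC}$ instances with $q<k$, one can find in polynomial time a flow with

$$|f|=R,\qquad \mathcal M(f)\le(\rho_k+\epsilon)D,\qquad\mathcal C(f)\le\Big(\frac{k+1}{k-q}+\epsilon\Big)\mathcal C(f_{\mathsf{OPT}}).$$

*Proof:* For (ii), take $\theta=(k+1)/(k-q)$, so that $\Lambda=k+1$. The function $1-u^{k+1}+u$ is largest at $u=(k+1)^{-1/k}$, where it equals $\rho_k$. Apply Thm. 2 with a suitably smaller $\epsilon$.

For (i), either some path has identically zero delay, or $|\log\mathcal M^*|$ is polynomially bounded. In the latter case, set $c_e\equiv1$, apply (ii) with every power of $1+\epsilon$ in that range as $D$, and keep the best flow. Then rescale $\epsilon$. ■

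In the same way, $\mathsf{MMD}$ of type $(k,K)$ can be approximated within $1+\frac{K+1}{k+1}+\epsilon$. Thm. 2 also covers $q\ge k$. For affine delays and affine costs, for example, $\theta=2$ gives ratio $2+\epsilon$ for both delay and cost.

## V. Matching Hardness Results

The reductions use the following conflict. Most traffic can afford a congestion delay of $1$. A small part has almost no time for congestion, and needs lightly loaded links. Only a few links can be relieved, and choosing them is a hitting set problem.

*Lemma 3:* For every integer $Q\ge3$, with $\kappa=1/Q$, there are constants $\Delta\ge1$ and $\nu\in(0,1)$ for which the following problem is NP-hard. The input is an $n$-element set $W$ and a list $\mathcal H$ of at most $\Delta n$ subsets of $W$, with every element in at most $\Delta$ of them. The task is to distinguish two cases:

- **Yes:** some $X\subseteq W$ with $|X|=\kappa n$ meets every member of $\mathcal H$.
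- **No:** every $Y\subseteq W$ with $|Y|\ge2\kappa n$ contains at least $\nu n$ members of $\mathcal H$.

*Proof:* See the Appendix. ■

Lem. 3 is a bounded-degree counting version of known hardness results for hypergraph vertex cover [17], [18]. Its proof follows their long-code approach.

**The gadget.** Fix $\delta\in(0,1)$ and $L\ge2$. Choose $Q$ so large that, with $\ell=\lceil\ln Q\rceil$,

$$\kappa\,(2L+\ell+1)<\delta.\tag{4}$$

Take an instance of Lem. 3 and exponents $K\ge k\ge1$. Set

$$\varphi=\max\{\kappa,\ 1-\ell/k\},\qquad R_0=n(1-\kappa+\kappa\varphi),\qquad\mu=\kappa/\Delta.$$

Then $\varphi^k\le\kappa$ and $n(1-\kappa\ell/k)\le R_0\le n$. Also $\mu|\mathcal H|\le\kappa n<R_0$. The constants $Q$, $\mu$ and $\nu$ do not depend on $k$ or $K$.

The gadget has an entry node $o$, a hub, and one node for each $w\in W$ and each $H\in\mathcal H$. Its links are as follows.

- For each $w$, a link $(o,w)$ has delay $x^k$.
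- Zero-delay links lead from $w$ to the hub and to every $H\ni w$.
- A *set outlet* of nominal rate $\mu$ leaves each $H$. A *hub outlet* of nominal rate $R_0-\mu|\mathcal H|$ leaves the hub. An outlet of nominal rate $v$ has delay $\kappa(x/v)^K$.

Given a flow, we call the outlet of $H$ *slow* if every link $(o,w)$ with $w\in H$ has delay above $1-\delta$.

*Lemma 4:* (i) In the Yes case, rate $R_0$ can be routed from $o$ with all outlets at their nominal rates. Traffic leaving by a set outlet has delay at most $2\kappa$, and traffic leaving by the hub outlet has delay at most $1+\kappa$.

(ii) In the No case, suppose that the gadget carries rate at least $(1-\lambda)R_0$, where $0\le\lambda\le\kappa/k$, and that no link has delay above $L$. Then a slow outlet exists. Moreover, some slow outlet carries rate at least $(1-\lambda')\mu$, where

$$\lambda'=\frac{\lambda+QL/K}{\mu\nu}.$$

*Proof:* (i) Load $(o,w)$ with $\varphi$ if $w\in X$, and with $1$ otherwise. Feed each $H$ from an element of $H\cap X$, which is possible because $\mu\Delta=\kappa\le\varphi$. Send all remaining traffic to the hub. Every outlet then has delay $\kappa$, and the links into $X$ have delay $\varphi^k\le\kappa$.

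(ii) Let $Y$ be the set of $w$ for which $(o,w)$ has delay above $1-\delta$. The load of $(o,w)$ is at most $L^{1/k}\le1+(L-1)/k$ for every $w$. For $w\notin Y$ it is at most $(1-\delta)^{1/k}\le1-\delta/k$. If $|Y|<2\kappa n$, the total rate is at most

$$n\Big(1-\frac{\delta-2\kappa L}{k}\Big)\overset{(a)}{<}n\Big(1-\frac{\kappa\ell+\kappa}{k}\Big)\le(1-\lambda)R_0,$$

where (a) uses (4). This contradicts the assumption. Hence $|Y|\ge2\kappa n$, and at least $\nu n$ outlets are slow.

Let $S\ge\mu\nu n$ be the total nominal rate of the slow outlets, and let $\xi=QL/K$. An outlet with delay at most $L$ carries at most $(QL)^{1/K}\le1+\xi$ times its nominal rate. So the slow outlets together carry at least

$$(1-\lambda)R_0-(1+\xi)(R_0-S)\ \ge\ S-(\lambda+\xi)n\ \ge\ (1-\lambda')S.$$

One of them therefore carries at least $(1-\lambda')\mu$. ■

*Theorem 3:* For every $\delta_0\in(0,1)$ there is a $k_0$ such that, for every fixed $k\ge k_0$, approximating $\mathsf{MMD}$ within $2-\delta_0$ is NP-hard on acyclic networks with common exponent $k$.

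*Proof:* Let $\delta=\delta_0/2$ and $L=2$. Choose $Q$ satisfying both (4) and $(2-\delta)/(1+2\kappa)\ge2-\delta_0$. Let $K=k>2Q/(\mu\nu)$.

Use one gadget with $o=s$ and $R=R_0$. The hub outlet ends at $t$. Each set outlet is followed by a link of constant delay $1$ into $t$.

In the Yes case, Lem. 4(i) gives $\mathcal M^*\le1+2\kappa$.

In the No case, suppose that $|f|=R$ and $\mathcal M(f)\le2-\delta$. Unused links of the gadget have delay $0$, so none of its links has delay above $L$. Lem. 4(ii) applies with $\lambda=0$ and $\lambda'<1$, so some slow outlet carries traffic. That traffic has delay above $(1-\delta)+1$, a contradiction. Hence $\mathcal M^*>2-\delta$. ■

On an acyclic network, costs can be made irrelevant. Number the nodes in topological order by $\pi$, and let $c_{(v,v')}\equiv\pi(v')-\pi(v)>0$. All flows of throughput $R$ then cost the same. We call these the *neutral costs*. They show that our hardness results for $\mathsf{MMD}$ also apply to the delay ratio for $\mathsf{DTC}$, whatever cost ratio is allowed.

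The bound of Thm. 2 grows without limit as $K/k\to\infty$ or $\theta\to1$. Neither effect can be removed.

*Theorem 4:* Let $\bar\rho\ge1$ be any constant.

(i) There is a constant $\Gamma$ such that, for all fixed $k\ge1$ and $K\ge\Gamma k$, approximating $\mathsf{MMD}$ within $\bar\rho$ is NP-hard on instances of type $(k,K)$.

(ii) Fix any $k\ge1$, and consider feasible $\mathsf{DTC}$ instances with common exponent $k$ and affine costs. It is NP-hard to find a flow with $|f|=R$, $\mathcal C(f)\le\mathcal C(f_{\mathsf{OPT}})$ and $\mathcal M(f)\le\bar\rho D$.

*Proof:* Let $r=\lceil4\bar\rho\rceil$, $L=r/2$ and $\delta=1/2$, and choose $Q\ge2r$ satisfying (4).

Build a tree of gadgets with depths $1,\dots,r$. The root has entry $s$, and $R=R_0$. Each set outlet at depth less than $r$ ends at the entry of its own child gadget. The unit of rate in the child is rescaled so that its nominal input equals the nominal rate of that outlet. All other outlets end at $t$. The network has polynomial size because $r$ is constant.

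In the Yes case, apply Lem. 4(i) in every gadget. All outlets then carry their nominal rates, and the maximum delay is at most $1+2r\kappa\le2$.

In the No case, consider a chain of $r$ slow outlets, each leading into the gadget that contains the next. If the last one carries traffic, that traffic has delay above $r/2=L\ge2\bar\rho$. In both parts, we assume $\mathcal M(f)\le L$ and reach a contradiction by finding such a chain.

(i) Let $\lambda_0=0$ and $\lambda_j=(\lambda_{j-1}+QL/K)/(\mu\nu)$. By induction, $\lambda_j\le(2/(\mu\nu))^j\,QL/K$. With $\Gamma=Q^2L\,(2/(\mu\nu))^r$, this gives $\lambda_j\le\kappa/k<1$ for all $j\le r$.

Apply Lem. 4(ii) $r$ times, starting at the root. At depth $j$ it gives a slow outlet carrying at least $1-\lambda_j$ times its nominal rate, and we continue in that outlet's child. This produces the chain.

(ii) Take $K=k$ and $D=2$. Let $\omega_e=1$ for set outlets, and $\omega_e=r-j+1$ for hub outlets at depth $j$. These weights sum to $r$ along every $s$–$t$ path. Start from the neutral costs, and add $\omega_ex/v_e$ to the unit cost of each outlet $e$, where $v_e$ is its nominal rate.

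Every flow of throughput $R$ satisfies $\sum\omega_ex_e=rR=\sum\omega_ev_e$. Its cost is therefore

$$\mathcal C(f)=C_0+\sum_{\text{outlets }e}\omega_e\,\frac{(x_e-v_e)^2}{v_e},$$

where $C_0$ is a known constant. In the Yes case, the instance is feasible and $\mathcal C(f_{\mathsf{OPT}})=C_0$.

In the No case, a flow of cost at most $C_0$ has every outlet at its nominal rate. By Lem. 4(ii) with $\lambda=0$, every gadget has a slow outlet, which gives the chain. So a flow of cost at most $C_0$ and maximum delay at most $\bar\rho D$ exists exactly in the Yes case. ■

## VI. Conclusion and Future Work

When link delays are $b_e+a_ex^k$ with a common exponent, a constant guarantee on the maximum delay needs no loss of throughput. The ratio $2-1/\alpha_k+\epsilon$ is achievable in polynomial time, and no constant below $2$ holds for all exponents unless P = NP. For polynomial delays, a constant ratio depends on the exponents being within a bounded factor of each other, however large they are. Polynomial costs can be handled at the same time, provided that some slack in cost is allowed.

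Two quantitative questions remain open. For a fixed $k$, we have only placed the threshold between $1+\zeta_k$ and $\rho_k$, and we do not claim that $5/4$ is optimal for affine delays. We have also not determined how fast the best ratio grows with $K/k$ or with $1/(\theta-1)$.

## Appendix

**Proof of Lem. 2.**

*Proof:* Let $f_B$ be the part of $f_1$ deleted in Step 3, and let $|f_B|=mR$. By (1) and the definition of $\rho$, every route used by $f_B$ has

$$g_p(f_1)>(1+\epsilon)\Lambda\hat D.\tag{5}$$

We construct a feasible solution for Step 2 that improves on $f_1$. Write $\psi=\Psi/(R\hat D)$ and $S=1-\psi(f_1)\in[0,1]$. Let $a=m\epsilon/32$ and $w=am+a^2\le3/4$, and define

$$f'=\Big(1+\frac{am}\Lambda\Big)f_1-\frac a\Lambda f_B,\qquad f''=(1-w)f'+wf_0 .$$

Both flows lie in $\mathcal F$. For $0\le j\le\Lambda$ and $|y|\le a/\Lambda$, we have

$$(1+y)^j\le e^{jy}\le1+jy+j^2y^2.\tag{6}$$

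*Cost.* The loads of $f'$ are at most $1+am/\Lambda$ times those of $f_1$. By (6) and $\theta(q+1)/\Lambda\le\theta-1$,

$$\mathcal C(f')\le\Big(1+\frac{q+1}{\Lambda}w\Big)\theta\,\mathcal C(f_0)\le\big(\theta+(\theta-1)w\big)\,\mathcal C(f_0).$$

Convexity gives $\mathcal C(f'')\le(\theta-(\theta-1)w^2)\,\mathcal C(f_0)$. So $f''$ is feasible in Step 2.

*Objective.* In passing from $f_1$ to $f'$, each $z_e$ changes by a relative amount of at most $a/\Lambda$. Apply (6) to each monomial of $\Psi$, and bound the linear term by (2) and (5). This gives

$$\psi(f')\le\psi(f_1)+am\big(\psi(f_1)-1-\epsilon\big)+a^2 .$$

Since $\psi$ is convex and $\psi(f_0)\le1$,

$$1-\psi(f'')\ \ge\ (1-w)\big(S(1+am)+am\epsilon-a^2\big)\ \overset{(a)}{\ge}\ S+\frac{am\epsilon}4-4a^2\ =\ S+\frac{m^2\epsilon^2}{256}.$$

Inequality (a) uses $(1-w)(1+am)\ge1-3a^2$ and $1/4\le1-w\le1$.

As $\psi(f_1)$ is within $\zeta$ of the optimum, $m^2\epsilon^2/256\le\zeta$. By (3), $m\le\epsilon/(2\Lambda)$. ■

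**Proof of Lem. 3.**

We use the hardness of Label Cover [14]–[16]. For every $\eta>0$ there are constants $\Sigma$ and $\Delta_0$ for which the following problem is NP-hard. The input is a biregular bipartite graph on $I\cup J$ with degrees at most $\Delta_0$, together with a map $\pi_{ij}:[\Sigma]\to[\Sigma]$ for each edge $ij$. A labeling of the vertices satisfies $ij$ if $\pi_{ij}$ sends the label of $i$ to the label of $j$. The task is to distinguish instances in which all edges can be satisfied from those in which at most an $\eta$ fraction can.

*Proof:* Take $\eta=\kappa^6/2$. Let $W=I\times[Q]^\Sigma$, with blocks $W_i=\{i\}\times[Q]^\Sigma$. For a label $a$, let $S_{i,a}=\{(i,y):y_a=1\}$.

A *wedge* is a triple $(i,j,i')$ such that $ij$ and $i'j$ are edges, where $i=i'$ is allowed. A pair of labels $(a,a')$ is *consistent* for the wedge if $\pi_{ij}(a)=\pi_{i'j}(a')$. For each wedge, put into $\mathcal H$ every subset of $W_i\cup W_{i'}$ that meets $S_{i,a}\cup S_{i',a'}$ for all consistent pairs $(a,a')$. Block sizes and degrees are bounded by constants, so a constant $\Delta$ as in the lemma exists.

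Suppose that a labeling satisfies all edges, and let $a_i$ be the label of $i$. Then $(a_i,a_{i'})$ is consistent for every wedge. Hence $X=\bigcup_iS_{i,a_i}$ meets every member of $\mathcal H$, and $|X|=\kappa n$.

Suppose instead that no labeling satisfies more than an $\eta$ fraction of the edges, and let $|Y|\ge2\kappa n$. Call $i$ *rich* if $|Y\cap W_i|\ge\kappa|W_i|$. At least a $\kappa$ fraction of $I$ is rich. By biregularity and the Cauchy–Schwarz inequality, at least a $\kappa^2$ fraction of the wedges have two rich ends.

For rich $i$, let $T_i=\{a:Y\cap S_{i,a}=\emptyset\}$. Then $(1-\kappa)^{|T_i|}\ge\kappa$, so $|T_i|\le Q\ln Q\le Q^2$. Call a wedge with two rich ends *matched* if $T_i\times T_{i'}$ contains a consistent pair.

We bound the number of matched wedges with a random labeling. Give each rich $i$ with $T_i\neq\emptyset$ an independent uniform label from $T_i$, and label the rest of $I$ arbitrarily. Each $j$ picks a uniform neighbor $i'$ and takes the image of its label under $\pi_{i'j}$. The expected fraction of satisfied edges equals the probability that a uniform wedge receives consistent labels. For a matched wedge, this probability is at least $Q^{-4}$. So at most an $\eta Q^4=\kappa^2/2$ fraction of the wedges are matched.

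Thus at least a $\kappa^2/2$ fraction of the wedges have two rich ends and are not matched. For each of them, $Y\cap(W_i\cup W_{i'})$ is a member of $\mathcal H$. There are at least $|I|=n/Q^\Sigma$ wedges, so $\nu=\kappa^2/(2Q^\Sigma)$ works. ■

**Proof of Thm. 1.**

We use the following result on bounded three-dimensional matching [13]. The input has $3n$ elements and $m$ triples, with each element in at most three triples. For some constant $\eta_0>0$, it is NP-hard to distinguish instances with $n$ disjoint triples from those in which disjoint triples cover at most a $1-\eta_0$ fraction of the elements. We may assume $n<m\le3n$.

*Proof:* Create a node for each triple $T$, a node for each element $y$, and a hub. Zero-delay links lead from $T$ to its three elements and to the hub. The other links have the delays

$$(s,T):\ \tfrac14\Big(\frac x3\Big)^k,\qquad (y,t):\ 1-2^{-(k+1)}+\tfrac14x^k,\qquad(\text{hub},t):\ \tfrac34\Big(\frac{x}{3(m-n)}\Big)^k.$$

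Let $R=3m-3n/2$. Write the congestion delays of these links as $\ell_e(x/v_e)^k$, where $(\ell_e,v_e)$ is $(\frac14,3)$, $(\frac14,1)$ and $(\frac34,3(m-n))$, respectively. Then $\sum_e\ell_ev_e=R$.

Suppose that there are $n$ disjoint triples. Send rate $1/2$ through each of them to each of its elements. Send rate $3$ through every other triple to the hub. The throughput is $R$, and every used path has delay exactly $1$.

Conversely, let $|f|=R$ and $\mathcal M(f)\le1+\zeta_k$. On link $e$, let the paths through elements carry $A_ev_e/2$, and let the paths through the hub carry $B_ev_e$. The values $\ell_e$ sum to $1/2$ along an element path and to $1$ along a hub path. Hence

$$\sum_e\ell_ev_e(A_e+B_e)=R.\tag{7}$$

A used element path has congestion delay at most $2^{-(k+1)}+\zeta_k$, and a used hub path at most $1+\zeta_k$. Sum these bounds over the traffic, giving element paths the weight $2^{k+1}$. We obtain

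$$\sum_e\ell_ev_eF(A_e,B_e)\le(1+2^{k+1}\zeta_k)R,\qquad F(A,B)=(A/2+B)^k(2^kA+B).\tag{8}$$

By Hölder's inequality, $F(A,B)\ge(A+B)^{k+1}$, with equality only if $AB=0$. Define

$$\Phi(A,B)=F(A,B)-1-(k+1)(A+B-1).$$

On the non-negative quadrant, $\Phi$ is continuous and non-negative, tends to infinity, and vanishes only at $(1,0)$ and $(0,1)$. By (7) and (8),

$$\sum_e\ell_ev_e\Phi(A_e,B_e)\le2^{k+1}\zeta_kR.$$

Let $\eta=\min\{1/12,\eta_0/3\}$. Call a link *good* if $(A_e,B_e)$ is within $\eta$ of $(1,0)$ or of $(0,1)$ in each coordinate. On all other links, $\Phi$ is at least a positive constant depending only on $k$. Since $\ell_ev_e\ge1/4$ and $R\le9n$, a small enough $\zeta_k$ leaves at most $\eta n$ links that are not good.

Call a triple or an element good if its link $(s,T)$ or $(y,t)$ is good. Call a good triple *full* if it is near $(1,0)$. Measure element traffic in units of $1/2$. Then:

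- a good element receives between $1-\eta$ and $1+\eta$ units;
- a full triple sends at least $3-3\eta$ units;
- any other good triple sends at most $3\eta$ units.

A full triple with three good elements sends each of them at least $1-5\eta>(1+\eta)/2$ units. Such triples are therefore pairwise disjoint.

Call an element *clean* if it is good, all its triples are good, and all their elements are good. Each link that is not good spoils at most seven elements. A clean element receives at least $1-\eta>9\eta$ units from at most three good triples, so one of them is full. The disjoint triples above thus cover all clean elements. There are at least $3n-7\eta n>(1-\eta_0)3n$ of these, so the matching instance is not of the second kind. ■
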